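# CLASSIFICATION OF THE COMPLETE HYPERBOLIC POLYNOMIALS THAT OBEY THE COMMUTATION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Euclidean Jordan algebra, a local extremum of a linear function over a spectral set commutes with the vector defining that function. This paper determines all the complete hyperbolic polynomials for which the same principle holds. Here two vectors commute if the eigenvalues of their linear combinations are linear in the coefficients. The polynomials in question are exactly those built from a compact isoparametric submanifold and a Weyl group invariant product of linear forms. As applications, we list the complete isometric hyperbolic polynomials, and we show that a pointed hyperbolicity cone is symmetric as soon as it is self-dual for the Hessian of its hyperbolic barrier at one interior point.

**Key words.** commutation principle, hyperbolic polynomial, Euclidean Jordan algebra, spectral set, isoparametric submanifold, self-dual cone

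**AMS subject classifications.** 15A27, 17C20, 53C40, 90C25

## 1. Introduction.

Let $\mathbb V$ be a finite dimensional real vector space with an inner product $\langle\cdot,\cdot\rangle$, and let $e\in\mathbb V$. A homogeneous polynomial $p$ of degree $n\ge1$ with $p(e)=1$ is *hyperbolic* if

$$p(te-x)=\prod_{i=1}^n\big(t-\lambda_i(x)\big)\quad\text{for all }x\in\mathbb V,$$

with real *eigenvalues* $\lambda_1(x)\ge\dots\ge\lambda_n(x)$. Its hyperbolicity cone $K=\{x:\lambda_n(x)\ge0\}$ is convex [6], and $K^*$ denotes the dual cone. One calls $p$ *complete* if $\lambda(x)=0$ only for $x=0$, that is, if $K$ is pointed. Spectral sets and spectral functions are those of the form $\lambda^{-1}(Q)$ and $g\circ\lambda$, respectively.

The basic example is the determinant of a Euclidean Jordan algebra (EJA). For this example Ramírez, Seeger, and Sossa [19, Theorem 2] proved the following result.

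THEOREM 1. *Let $\Omega$ be a spectral set and $\Phi$ a spectral function in an EJA. If $b$ is a local extremum of*

$$x\in\Omega\mapsto\langle a,x\rangle+\Phi(x),\tag{1}$$

*then $a$ and $b$ operator commute or, equivalently, have a common Jordan frame.*

The common frame is what turns (1) into a problem on eigenvalues. Theorem 1 has been extended to other objective functions [11, 15] and to normal decomposition systems [8]. For global extrema it has been extended to Fan–Theobald–von Neumann systems [7]. Normal decomposition systems are governed by groups; see [13, 14] for their links with symmetric spaces. Gowda and Sossa [10] obtained a version valid for every complete hyperbolic polynomial. Their notion of commutation refers to the Lie algebra of the automorphism group, so it imposes no condition when that group is finite.

We address the converse question: for which polynomials does Theorem 1 hold with simultaneous diagonalization as its conclusion? The natural way to express this conclusion in terms of $p$ is property L of Motzkin and Taussky [16].

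DEFINITION 2. A linear subspace containing $e$ is *split* if the restriction of $p$ to it is a product of real linear forms. Vectors $a,b$ *commute* if they lie in a common split subspace, that is, if there are real numbers $a_i,b_i$ with

$$p(te-\alpha a-\beta b)=\prod_{i=1}^n(t-\alpha a_i-\beta b_i)\quad\text{for all }t,\alpha,\beta\in\mathbb R.\tag{2}$$

The *commutation principle holds* if, for all $a\in\mathbb V$ and all spectral data $\Omega,\Phi$, every local extremum of (1) commutes with $a$.

In an EJA this notion coincides with operator commutation (Remark 5). Assuming hyperbolicity loses nothing, since the principle with $a=0$ already says that every $b$ has real eigenvalues.

Call $p$ *irredundant* if each of its distinct irreducible factors vanishes at some boundary point of $K$ where the others do not. Factors without this property can be deleted without changing $K$. Our main result is the following classification.

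THEOREM 3. *Let $p$ be a complete hyperbolic polynomial on $\mathbb V$, the inner product being arbitrary. The following are equivalent:*

(a) *The commutation principle holds.*

(b) *$p$ is an isoparametric polynomial.*

*If $p$ is irredundant, then these conditions are also equivalent to the following one:*

(c) *If $b\in K$, $a\in K^*$, and $\langle a,b\rangle=0$, then $a$ and $b$ commute.*

An isoparametric polynomial (Definition 8) is obtained from a compact isoparametric submanifold of $\mathbb V$. On one normal space one takes a product of linear forms invariant under the Weyl group, and one extends it so that it is constant on the parallel submanifolds. By theorems of Terng, Münzner, and Thorbergsson, the submanifold is a product of a point, round spheres, isoparametric hypersurfaces of spheres, and isotropy orbits of symmetric spaces. Condition (c) shows that, for irredundant $p$, the complementarity problem over $K$ alone decides the principle for all spectral sets.

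Theorem 3 has two main applications to complete hyperbolic polynomials.

- If $K$ is self-dual for the Hessian of $-\log p$ at one interior point, then $K$ is the cone of squares of an EJA (Theorem 14). This is a theorem of Koecher–Vinberg type in which homogeneity is not assumed.
- The isometric polynomials of Bauschke, Güler, Lewis, and Sendov [2] form four families (Theorem 15). Characterizing them is mentioned as an open problem in [7, section 5] and [9, Example 4.8].

Section 2 collects the tools, section 3 proves Theorem 3, and section 4 contains the applications.

## 2. Preliminary material on hyperbolic polynomials.

From now on $p$ is complete and hyperbolic. Parts (a) and (b) below come from [2, sections 3 and 4], and part (c) from [10, Proposition 3.5].

THEOREM 4.

(a) *Each sum $\lambda_1+\dots+\lambda_k$ is a convex function.*

(b) *$\|\lambda(x)\|_2^2$ is the quadratic form of an inner product $\langle\cdot,\cdot\rangle_p$, and $\langle x,y\rangle_p\le\lambda(x)^T\lambda(y)$.*

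(c) *Equality holds in* (b) *if and only if $\lambda(x+y)=\lambda(x)+\lambda(y)$.*

We call $\langle\cdot,\cdot\rangle_p$ the *canonical* inner product. It is the Hessian of $-\log p$ at $e$. We write $\langle x,y\rangle_p=\langle Ax,y\rangle$, with $A$ positive definite.

Vectors that give equality in (b) commute. Indeed, (c) applies to their positive multiples, so (2) holds for $\alpha,\beta>0$ and hence identically.

*Remark 5.* In an EJA, vectors with a common Jordan frame clearly satisfy (2). Conversely, suppose that (2) holds. Choose two independent pairs $(\alpha,\beta)$ for which the numbers $\alpha a_i+\beta b_i$ are ordered in the same way. The corresponding combinations $x,y$ satisfy $\lambda(x+y)=\lambda(x)+\lambda(y)$. They therefore have a common Jordan frame, by the equality case of the trace inequality [1]. This frame also serves for $a$ and $b$.

Let $r$ be the dimension of the semialgebraic set $\lambda(\mathbb V)$. On a split subspace $D$, the map $\lambda$ is piecewise linear, and its linear pieces are injective by completeness. Hence

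$$\dim D=\dim\lambda(D)\le r.\tag{3}$$

### 2.1. The frame of a regular element.

Let $\tilde p$ be the product of the distinct irreducible factors of $p$, normalized by $\tilde p(e)=1$, and let $s$ be its degree. Every vector has at most $s$ distinct eigenvalues, so $r\le s$.

Call $x$ *regular* if it has $s$ distinct eigenvalues $\mu_1(x)>\dots>\mu_s(x)$. The set $U$ of regular elements is spectral. It is open and dense, because the discriminant of $t\mapsto\tilde p(te-x)$ is a nonzero polynomial in $x$. On $U$ each $\mu_j$ is analytic and is locally a root of one fixed irreducible factor. Its multiplicity $m_j$ is therefore locally constant. For $x\in U$, set

$$c_j(x)=\nabla\mu_j(x),\qquad H_j(x)=\nabla^2\mu_j(x),$$

$$N(x)=\operatorname{span}\{c_1(x),\dots,c_s(x)\},\qquad Z(x)=\bigcap_{j=1}^s\ker H_j(x).$$

In an EJA with the trace inner product, $(c_1(x),\dots,c_s(x))$ is the ordered Jordan frame of $x$. In general,

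$$\langle c_j(x),x\rangle=\mu_j(x),\qquad\langle c_j(x),e\rangle=1,\qquad c_j(x+te)=c_j(x).\tag{4}$$

The power sums $\pi_k=\sum_i\lambda_i^k$ are polynomials, and

$$\tfrac1k\nabla\pi_k(x)=\sum_jm_j\,\mu_j(x)^{k-1}c_j(x).\tag{5}$$

Taking $k=2$ at $x$ and at $x+e$ gives

$$Ax=\sum_jm_j\,\mu_j(x)\,c_j(x),\qquad Ae=\sum_jm_j\,c_j(x).\tag{6}$$

Since $\lambda_n$ is concave and positively homogeneous,

$$\langle c_s(x),y\rangle\ge\lambda_n(y)\quad\text{for all }y\in\mathbb V.\tag{7}$$

In particular, $c_s(x)\in K^*$ and $x-\mu_s(x)e\in K$ form an orthogonal pair.

LEMMA 6. *Let $b\in U$.*

(a) *If $a$ commutes with $b$, then $a\in Z(b)$, and each $\langle c_j(b),a\rangle$ is an eigenvalue of $a$.*

(b) *$AZ(b)\subseteq N(b)$ and $\dim N(b)\le r$.*

*Proof.* (a) For small $\alpha$, the analytic function $\mu_j(b+\alpha a)$ takes its value among the finitely many affine functions $b_i+\alpha a_i$ of (2). It thus coincides with one of them. This gives $\langle c_j(b),a\rangle=a_i$ and $\langle H_j(b)a,a\rangle=0$. By Theorem 4(a), each operator $\sum_{j\le k}m_jH_j(b)$ is positive semidefinite, so it annihilates $a$. Taking successive differences gives $H_j(b)a=0$.

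(b) Differentiating the first identity in (6) along $a\in Z(b)$ yields $Aa=\sum_jm_j\langle c_j(b),a\rangle c_j(b)$. Finally, $\dim N(b)$ is the rank of the derivative of $\lambda$ at $b$. ∎

### 2.2. Isoparametric polynomials.

Let $M\subseteq\mathbb V$ be a point, or a compact connected submanifold of a sphere centered at the origin. Its normal spaces $D_x=(T_xM)^\perp$ are called *sections*. A normal vector field $\xi$ is *parallel* if $d\xi_x$ maps $T_xM$ into itself for all $x$. This endomorphism is then symmetric, being a shape operator up to sign.

One says that $M$ is *isoparametric* if the parallel normal fields span every section and if, for each such field, the eigenvalues of $d\xi_x$ do not depend on $x$.

Fix one section $D$. Evaluation of parallel fields defines linear isometries $\tau_x:D\to D_x$, and these fix the subspace $\mathbb V_0=\bigcap_xD_x$ pointwise. The *leaf* of $y\in D$ is

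$$M_y=\{\tau_xy:x\in M\}.$$

The next theorem gathers the known facts that we need. Parts (a), (b), and the splitting in (c) are due to Terng [20]; see also [18, Chapter 6]. The factors in (c) are described in [17, 21]. These sources assume $\mathbb V_0=\{0\}$, and the general case follows by projecting $M$ onto $\mathbb V_0^\perp$.

THEOREM 7. *Let $M$ be isoparametric.*

(a) *The leaves partition $\mathbb V$. There is a finite group $W$, generated by orthogonal reflections of $D$, such that $M_y\cap D=Wy$ for all $y\in D$. It is called the Weyl group.*

(b) *Every $W$-invariant polynomial on $D$ extends to a polynomial on $\mathbb V$ that is constant on the leaves.*

(c) *There is an orthogonal decomposition $\mathbb V=\mathbb V_0\oplus\mathbb V_1\oplus\dots\oplus\mathbb V_k$ in which $M$ is the product of a point of $\mathbb V_0$ and submanifolds $M_i\subseteq\mathbb V_i$. Each $M_i$ is a round sphere, an isoparametric hypersurface of a sphere with $3$, $4$, or $6$ principal curvatures, or a principal orbit of the isotropy representation of an irreducible symmetric space of rank at least $3$.*

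DEFINITION 8. Let $M$ be isoparametric with $e\in\mathbb V_0$. Let $\ell_1,\dots,\ell_n$ be a list of vectors, called *weights*, that spans $D$, is permuted by $W$, and satisfies $\langle\ell_i,e\rangle=1$ for all $i$. The associated *isoparametric polynomial* is given by

$$p(\tau_xy)=\prod_{i=1}^n\langle\ell_i,y\rangle\qquad(x\in M,\ y\in D).\tag{8}$$

By Theorem 7, formula (8) does define a polynomial on $\mathbb V$. The eigenvalues of $\tau_xy$ are the numbers $\langle\ell_i,y\rangle$. So this polynomial is hyperbolic and complete, and all the sections are split. Since $\lambda(D)=\lambda(\mathbb V)$, they have dimension $r$.

## 3. Proof of the classification theorem.

We begin with sufficiency, allowing a nonlinear objective. As in [19], the variational problem is moved to a manifold of frames, whose role is played by $M$. Multiple eigenvalues are handled by a slice argument (cf. [18, section 6.5]).

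THEOREM 9. *Let $p$ be isoparametric, let $\Omega$ and $\Phi$ be spectral, and let $\mathcal E:\mathbb V\to\mathbb R$ be differentiable at $b$. If $b$ is a local extremum of $\mathcal E+\Phi$ on $\Omega$, then $b$ and $\nabla\mathcal E(b)$ lie in a common section. In particular, they commute.*

*Proof.* Put $a=\nabla\mathcal E(b)$. Choose $y\in D$ with $b\in M_y$, and consider the parallel field $\xi(x)=\tau_xy$. Since $d\xi$ has constant rank, $F=\xi^{-1}(b)$ is a nonempty compact submanifold of $M$ with tangent spaces $\ker d\xi_x$. Let $\bar x$ maximize $\langle a,\cdot\rangle$ on $F$. Then $a\perp\ker d\xi_{\bar x}$.

All the values of $\xi$ have the same eigenvalues as $b$. They thus lie in $\Omega$, and $\Phi\circ\xi$ is constant. Hence $\bar x$ is a local extremum of $\mathcal E\circ\xi$ on $M$, which gives $a\perp\operatorname{im}d\xi_{\bar x}$.

As $d\xi_{\bar x}$ is symmetric, its kernel and image span $T_{\bar x}M$. So $a\in D_{\bar x}$, and this section also contains $b=\xi(\bar x)$. ∎

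Necessity goes through the differential condition

$$N(x)\subseteq Z(x)\quad\text{for all }x\in U.\tag{9}$$

LEMMA 10. *Condition* (a) *of Theorem 3 implies* (9). *If $p$ is irredundant, then condition* (c) *also implies* (9).

*Proof.* Assume (a). Let $b\in U$ and $\Omega=\{x:\lambda(x)=\lambda(b)\}$. For $x\in\Omega$ one has $\langle Ax,x\rangle=\langle Ab,b\rangle$ and $\mu_i(x)=\mu_i(b)$. Therefore, as $x\to b$ in $\Omega$,

$$\langle Ab,x-b\rangle=-\tfrac12\langle A(x-b),x-b\rangle,\qquad\langle c_i(b),x-b\rangle=O(\|x-b\|^2).$$

So $b$ is a local maximum of $\langle Ab+\varepsilon c_i(b),\cdot\rangle$ on $\Omega$ for every small $\varepsilon\ge0$. By (a) and Lemma 6(a), the vectors $Ab+\varepsilon c_i(b)$ lie in the linear space $Z(b)$. Hence $c_i(b)\in Z(b)$.

Assume now (c), with $p$ irredundant. The commuting pairs form a real algebraic subset of $\mathbb V^2$. Indeed, the ternary forms of degree $n$ that are products of complex linear forms make up an algebraic set. Moreover, if (2) holds with complex $a_i,b_i$, then these numbers are eigenvalues of $a$ and $b$, so they are real.

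Let $f$ be an irreducible factor of $p$. If $x\in U$ and $\mu_i(x)$ is a root of $f$, then implicit differentiation gives

$$\nabla f(b)=\langle\nabla f(b),e\rangle\,c_i(x),\qquad b=x-\mu_i(x)e.\tag{10}$$

The scalar factor is nonzero because the root is simple.

Let $G$ be any polynomial vanishing on the commuting pairs, and put $g(b)=G(\nabla f(b),b)$. By irredundancy, $\mu_s$ is a root of $f$ on a nonempty open subset of $U$. For $x$ in that subset, (c), (7), and (10) give $g(x-\mu_s(x)e)=0$. Thus $f$ and $g$ have a common zero on every line of an open family of lines parallel to $e$. Their resultant in the direction $e$ vanishes identically, so $f$ divides $g$.

It follows that $b$ commutes with $\nabla f(b)$ at every real zero $b$ of $f$. By (10), every $x\in U$ commutes with all the $c_i(x)$. Lemma 6(a) now yields (9). ∎

LEMMA 11. *Assume* (9). *Let $b\in U$, and write $c_j=c_j(b)$ and $m_j=m_j(b)$. Then $N(b)$ contains $b$ and $e$, and for all $y\in N(b)$ and $k\ge1$,*

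$$p(y)=\prod_j\langle c_j,y\rangle^{m_j},\qquad\tfrac1k\nabla\pi_k(y)=\sum_jm_j\langle c_j,y\rangle^{k-1}c_j.\tag{11}$$

*If $y\in N(b)$ is regular, then $c_1(y),\dots,c_s(y)$ are the vectors $c_j$ arranged by decreasing values of $\langle c_j,y\rangle$.*

*Proof.* Consider a vector field $\sum_i\alpha_ic_i(\cdot)$ on $U$ with constant coefficients. By (9), every $c_j(\cdot)$ is constant along its integral curves. These curves are therefore straight lines run at constant speed.

Let $B\subseteq U$ be an open ball centered at $b$. It follows that for $y\in B\cap(b+N(b))$ one has $c_j(y)=c_j$. Then $\mu_j(y)=\langle c_j,y\rangle$ by (4), and $Ay\in N(b)$ by (6). Hence $N(b)$ contains $Ab$ and is invariant under the invertible map $A$. It also contains $Ae$. Consequently, it contains $b$ and $e$.

The polynomial identities (11) hold on the open subset $B\cap N(b)$ of $N(b)$, and so on all of $N(b)$. In particular, the eigenvalues of $y\in N(b)$ are the numbers $\langle c_j,y\rangle$, counted $m_j$ times. If $y$ is regular, these $s$ numbers are distinct. The last assertion follows by comparing (5) with (11) for $k=1,\dots,s$ and inverting a Vandermonde matrix. ∎

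In the next proof, the principal curvatures are read off from the position of the focal points. This idea comes from the theory of transnormal functions [22].

LEMMA 12. *Assume* (9), *and let $b\in U$. The connected component $M$ of $b$ in $\{x:\lambda(x)=\lambda(b)\}$ is isoparametric, with sections $N(x)$. Moreover, $p$ is the isoparametric polynomial with $D=N(b)$ and with weights $c_j(b)$, repeated $m_j$ times.*

*Proof.* The gradient of $g_{ij}=\langle c_i,c_j\rangle$ is $H_ic_j+H_jc_i=0$. So the $g_{ij}$ are constant on the component of $U$ containing $b$, and $(\mu_1,\dots,\mu_s)$ has constant rank there. Hence $M$ is a submanifold with normal spaces $N(x)$. It is compact by Theorem 4(b). Since $x\in N(x)$, the norm is constant on $M$.

Fix $\alpha\in\mathbb R^s$ and let $\xi=\sum_i\alpha_ic_i$. By (9), each symmetric operator $H_i(x)$ takes its values in $N(x)^\perp$. Thus $\xi$ is a parallel normal field, and such fields span the normal spaces.

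We claim that the eigenvalues of $d\xi_x$ are constant. For $t\in\mathbb R$ and $x\in M$, put $\phi_t(x)=x-t\xi(x)\in N(x)$. By Lemma 11, the eigenvalues of $\phi_t(x)$ are

$$\mu_j(b)-t\sum_i\alpha_ig_{ij},\qquad j=1,\dots,s.$$

They do not depend on $x$, and they are distinct for all $t$ outside a finite set $T$. For $t\notin T$, Lemma 11 gives a permutation $\sigma$, independent of $x$, such that $c_i(x)=c_{\sigma(i)}(\phi_t(x))$. The smooth map

$$y\in U\mapsto y+t\sum_i\alpha_ic_{\sigma(i)}(y)$$

is then a left inverse of $\phi_t$. So $I-t\,d\xi_x$ is injective on $T_xM$.

Every nonzero eigenvalue of $d\xi_x$ is therefore the reciprocal of an element of $T$. The ordered eigenvalues are continuous on the connected set $M$ and take finitely many values, so they are constant. Thus $M$ is isoparametric.

By Lemma 11, $e\in\mathbb V_0$. Since $\tau_xc_j(b)=c_j(x)$, the first identity in (11) gives (8). In particular, $p$ is constant on the leaves, and $p|_D$ is $W$-invariant by Theorem 7(a). The group $W$ fixes $e$, whose leaf is a point. By unique factorization, $W$ permutes the weights. ∎

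*Proof of Theorem 3.* Theorem 9 gives (b)⇒(a). The choice $\Omega=K$, $\Phi=0$ gives (a)⇒(c). Lemmas 10 and 12 give (a)⇒(b), and also (c)⇒(b) when $p$ is irredundant. ∎

The principle can also be expressed as a spectral theorem, with no reference to an inner product.

COROLLARY 13. *For a complete hyperbolic polynomial, the following are equivalent:*

(a) *The commutation principle holds for some inner product.*

(b) *It holds for the canonical inner product.*

(c) *Every vector lies in a split subspace of dimension $r$.*

*Proof.* Under (a), the sections provide (c). Assume (c) and use the canonical inner product, so that $A=I$. Let $b\in U$ lie in a split subspace $D$ of dimension $r$. Lemma 6 gives $D\subseteq Z(b)\subseteq N(b)$ and $\dim N(b)\le r$. Hence (9) holds, and (b) follows from Lemma 12 and Theorem 9. Clearly (b) implies (a). ∎

## 4. Applications.

In sections 4.1 and 4.2, the space $\mathbb V$ carries the canonical inner product unless stated otherwise. Whenever the principle holds, $M$ and $D$ are chosen as in Lemma 12.

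### 4.1. A characterization of symmetric cones.

THEOREM 14. *For a complete hyperbolic polynomial $p$, the following are equivalent:*

(a) *$\mathbb V$ admits the structure of an EJA with unit $e$ and determinant $\tilde p$. In particular, $K$ is its cone of squares.*

(b) *The commutation principle holds and $r=s$.*

(c) *$K$ is self-dual for the canonical inner product.*

*Proof.* (a)⇒(b). The span of a Jordan frame is a split subspace of dimension $s$. So $r=s$ by (3), and Corollary 13 applies.

(b)⇒(a) and (c). Define a commutative product by polarizing

$$x\circ x=\tfrac13\nabla\pi_3(x).$$

The trilinear form $\langle x\circ y,z\rangle$ is then symmetric.

Since $r=s$, the vectors $f_j=m_jc_j(x)$ form a basis of the section $N(x)$. For $y\in N(x)$, formula (11) with $k=2,3$ reads

$$y=\sum_j\langle c_j(x),y\rangle f_j,\qquad y\circ y=\sum_j\langle c_j(x),y\rangle^2f_j.$$

So each section is a subalgebra isomorphic to $\mathbb R^s$, with unit $e$. The sections cover $\mathbb V$, which is therefore unital and power-associative. It is formally real because $\langle y\circ y,e\rangle=\|y\|^2$. A finite dimensional commutative algebra that is formally real and power-associative satisfies the Jordan identity [12]. Thus $\mathbb V$ is an EJA.

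Its rank is $s$, and the $f_j$ form a Jordan frame. Its determinant equals $\mu_1\cdots\mu_s=\tilde p$ on $U$, and hence everywhere. So $K$ is the cone of squares, which is self-dual [4, Theorem III.2.1].

(c)⇒(b). Let $a,b\in K$ be orthogonal. Then

$$0=\langle a,-b\rangle\le\lambda(a)^T\lambda(-b)\le0,$$

so $a$ and $b$ commute. This is condition (c) of Theorem 3.

For $x\in U$, apply this to $a=c_s(x)$ and $b=x-\mu_s(x)e$. The numbers $\langle c_j(x),a\rangle$ are nonnegative by Lemma 6(a). By (6),

$$0=\langle a,b\rangle=\sum_{j<s}m_j\,\mu_j(b)\,\langle c_j(x),a\rangle,$$

where $\mu_j(b)>0$. Therefore

$$\langle c_j(x),c_s(x)\rangle=0\quad\text{for all }x\in U\text{ and }j<s.\tag{12}$$

By (7), the vectors $c_s(x)$ are bounded. Together with (4) and the density of $U$, this gives $\lambda_n(y)=\inf_{x\in U}\langle c_s(x),y\rangle$ for all $y$. A vector $v$ orthogonal to every $c_s(x)$ thus satisfies $\lambda_n(\pm v)=0$, and so $v=0$.

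Let $f$ be an irreducible factor of $p$. The sum of the roots of $t\mapsto f(te-x)$ is a linear function $\langle v,x\rangle$, with $\langle v,e\rangle=\deg f\ne0$. At each $x\in U$, the vector $v$ is the sum of the $c_j(x)$ belonging to $f$. If $\mu_s$ were never a root of $f$, then (12) would force $v=0$. Hence $p$ is irredundant, and the principle holds by Theorem 3.

It remains to show that $r=s$. Call a weight *active* if it gives the smallest eigenvalue at some regular point of $D$. On $D$, the function $\lambda_n$ is the minimum of the active weights, so they span $D$ by completeness. By (12) and Lemma 11, an active weight is orthogonal to every weight different from it. Since weights are nonzero, all of them are active. The $s$ distinct weights thus form an orthogonal basis of $D$, and $r=s$. ∎

Two special cases deserve mention.

- If $\lambda(\mathbb V)$ has nonempty interior in $\mathbb R^n$, then $r=s=n$. Among such complete polynomials, the principle holds only for determinants of EJAs. This is an exact converse of Theorem 1.
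- The polynomial $p$ is hyperbolic, with the same cone, with respect to every interior point $w$ of $K$ [6]. So a pointed $K$ is symmetric as soon as the Hessian of $-\log p$ at a single such $w$ maps $K$ onto its dual.

Self-duality for an unrelated inner product is not enough, as the cone over a regular pentagon shows. For slices of the positive semidefinite cone through the identity, (c)⇒(a) also follows from the theory of positive projections [3].

### 4.2. Isometric hyperbolic polynomials.

Following [2, Definition 5.1], $p$ is *isometric* if for all $y,z\in\mathbb V$ there is an $x\in\mathbb V$ such that

$$\lambda(x)=\lambda(z),\qquad\lambda(x+y)=\lambda(x)+\lambda(y).\tag{13}$$

For complete $p$, this means that $(\mathbb V,\mathbb R^n,\lambda)$ is a Fan–Theobald–von Neumann system [7, Theorem 5.2]. Below, $T_q$ denotes the Chebyshev polynomial of degree $q$.

THEOREM 15. *The complete isometric hyperbolic polynomials are exactly the following ones. Here $k\ge0$ and $l\ge1$ are integers. In* (II)–(IV), *$\mathbb V=\mathbb Re\oplus\mathbb V'$ for a Euclidean space $\mathbb V'\neq\{0\}$, and $v\in\mathbb V'$.*

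(I) *$p=\det^l$, where $\det$ is the determinant of an EJA with unit $e$.*

(II) *$p(te+v)=t^k\prod_{j=1}^l(t^2-\theta_j\|v\|^2)$, with all $\theta_j>0$.*

(III) *$\dim\mathbb V'\ge2$ and*

$$p(te+v)=t^k\Big[2^{1-q}\big(\|v\|^q\,T_q(t/\|v\|)-h(v)\big)\Big]^l,$$

*where $h$ is a homogeneous polynomial of degree $q\ge3$ that is nonconstant on the unit sphere and satisfies $\|\nabla h(v)\|=q\|v\|^{q-1}$. If $q$ is odd, then $k=0$.*

(IV) *$\mathbb V'$ contains an isoparametric submanifold with section $\mathbb R^d$, $d\ge3$, whose Weyl group consists of signed permutations, and*

$$p(te+v)=t^k\prod_{i=1}^d(t^2-y_i^2)^l\quad\text{for }v\text{ in the leaf of }y\in\mathbb R^d.$$

The proof needs two lemmas. Write $R_u$ for the orthogonal reflection with mirror $u^\perp$. Call a finite list of vectors *reflective* if it is permuted by $R_{u-w}$ for any two distinct members $u,w$.

LEMMA 16. *If $p$ is complete and isometric, then it is isoparametric and its list of weights is reflective.*

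*Proof.* Let $y\in U$. The vector $x$ in (13) commutes with $y$, so it lies in $Z(y)$. Hence $\lambda(Z(y))=\lambda(\mathbb V)$ and $\dim Z(y)\ge r$. Lemma 6(b) gives $Z(y)=N(y)$, and $p$ is isoparametric by Lemma 12.

The hyperplanes $(\ell_i-\ell_j)^\perp$, for $\ell_i\ne\ell_j$, cut $D$ into closed chambers. Let $y$ be interior to a chamber $C$. Then $y$ is regular, and $N(y)=D$ by Lemma 11. So the vector $x$ in (13) lies in $D$, and

$$\sum_i\langle\ell_i,x\rangle\langle\ell_i,y\rangle=\langle x,y\rangle=\lambda(x)^T\lambda(y).$$

The equality case of the rearrangement inequality forces $x\in C$. Thus $\lambda(C)=\lambda(\mathbb V)$ for every chamber.

On $C$, the map $\lambda$ agrees with a linear isometry $\Lambda_C:D\to\mathbb R^n$ that lists the forms $\langle\ell_i,\cdot\rangle$ in a fixed order. Given $\ell_i\ne\ell_j$, choose two chambers $C,C'$ sharing a facet in $(\ell_i-\ell_j)^\perp$. Since $\Lambda_C(C)=\Lambda_{C'}(C')$, the map $R=\Lambda_C^{-1}\Lambda_{C'}$ is a well-defined orthogonal map of $D$. It fixes the common facet pointwise and sends $C'$ to $C$. Hence $R=R_{\ell_i-\ell_j}$. The identity $\Lambda_CR=\Lambda_{C'}$ says that $R$ permutes the weights. ∎

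The second lemma extends a classical fact: a finite noncollinear planar set that is symmetric about all its perpendicular bisectors is a regular polygon.

LEMMA 17. *Let $S$ be a reflective list whose differences span a Euclidean space of dimension $d\ge2$. The nonzero members of $S$ have equal multiplicities. They are the vertices of a regular simplex, a regular cross-polytope, or (if $d=2$) a regular polygon, centered at the origin. The origin can belong to $S$ only for a cross-polytope or for a polygon with an even number of vertices.*

*Proof.* The reflections $R_{u-w}$ generate a finite group $G$. This group is irreducible. Otherwise, every difference would lie in one of two orthogonal proper subspaces. Two nonzero differences $u-w$ and $w-z$ cannot lie in different ones, since their sum is again a difference. So all the differences would lie in the same subspace, which is impossible.

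Let $O$ be the set of members of maximal norm. Any two of them, $u$ and $w$, are exchanged by $R_{u-w}$. So $O$ is a $G$-orbit, its multiplicities are equal, and it spans the space.

Fix an open chamber of $G$, with simple reflections $R_1,\dots,R_d$, and let $\nu_{ij}$ be the order of $R_iR_j$. Since the differences are normal to mirrors, all the vectors $y$ of this chamber order $O$ in the same way:

$$\langle v_0,y\rangle>\langle v_1,y\rangle>\dots>\langle v_m,y\rangle.$$

Two points exchanged by $R_i$ must be consecutive in this order. Indeed, they are tied for all $y$ in the $i$th wall. An intermediate point would be tied with them too, and would hence be collinear with them. But a sphere contains no three collinear points.

By transitivity, each pair $v_{j-1},v_j$ is exchanged by a simple reflection $R_{i_j}$, which is unique. Consider the word $i_1\cdots i_m$. Adjacent letters differ, and every letter occurs because $O$ spans the space.

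A maximal run of letters from $\{i,j\}$ joins the points of an orbit of the dihedral group $\langle R_i,R_j\rangle$. The first of these points is fixed by exactly one of the two generators, so the orbit has $\nu_{ij}$ points. Every such run therefore has length $\nu_{ij}-1$. In particular, if $\nu_{ij}\ge3$, then each occurrence of $i$ is adjacent to a $j$. If $\nu_{ij}=2$, then none is.

It follows that the vertices of the connected Coxeter graph have degree at most two, and that $i_1$ has degree one. So the graph is a path, which we number $1,\dots,d$ starting from $i_1$. The point $v_0$ is fixed by $R_2,\dots,R_d$. If $d=2$, its orbit is a regular polygon.

Let $d\ge3$. Each occurrence of a letter $i$ with $1<i<d$ stands between $i-1$ and $i+1$. Hence the word begins with $1,2,\dots,d$, and $\nu_{i,i+1}=3$ for $i\le d-2$. There are two cases.

- The word stops there. Then $\nu_{d-1,d}=3$, the group is of type $A_d$, and $O$ is a regular simplex.
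- The word continues with $d-1,d-2$. Then $\nu_{d-1,d}=4$, the group is of type $B_d$, and $O$ is a regular cross-polytope.

Finally, let $w\in S\setminus O$. For each $v\in O$, the point $R_{v-w}v\in O$ is the second intersection of the line through $v$ and $w$ with the circumscribed sphere. So the chords through $w$ pair off all the vertices. This is impossible for a simplex, and it forces $w=0$ for a cross-polytope. For a polygon, each of these chords separates the two ends of every other one. Each chord is then a diameter, so the number of vertices is even and $w=0$. ∎

*Proof of Theorem 15.* We shall use the identity

$$\prod_{j=0}^{q-1}\big(t-\varrho\cos(\varphi+2\pi j/q)\big)=2^{1-q}\varrho^q\big(T_q(t/\varrho)-\cos q\varphi\big).\tag{14}$$

*Necessity.* Let $p$ be complete and isometric, and apply Lemma 16. Put $\mathbb V'=e^\perp$, $D'=D\cap\mathbb V'$, and $d=\dim D'=r-1$. The projection of $M$ onto $\mathbb V'$ is isoparametric, with section $D'$.

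By (6), $\sum_i\ell_i=e$, and $\|e\|^2=n$. So the vectors $u_i=\ell_i-e/n$ lie in $D'$. They form a reflective list whose differences span $D'$. For $v$ in the leaf of $y\in D'$, one has $\|v\|=\|y\|$ and

$$p(te+v)=\prod_i\big(t+\langle u_i,y\rangle\big).$$

If $d=0$, then $\mathbb V=\mathbb Re$ and $p$ is of type (I). If $d=1$, the list is symmetric about the origin and $p$ is of type (II). For $d\ge2$ we use Lemma 17.

- In the simplex case, $s=d+1=r$ and the multiplicities are equal. Theorem 14 gives (I).
- In the cross-polytope case with $d\ge3$, rescaling the norm of $\mathbb V'$ gives (IV).
- In the case of a regular $q$-gon, rescale the norm so that the vertices are unit vectors. Then (14) gives the formula in (III), where $h$ is the extension of the $W$-invariant polynomial $\varrho^q\cos q\varphi$ provided by Theorem 7(b). Since $h$ is constant on the leaves, Theorem 9 shows that its gradient at a regular point lies in the section through that point. Hence $\|\nabla h(v)\|=q\|v\|^{q-1}$ at regular points, and so everywhere.

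*Sufficiency.* We check that each family has the following property: $\mathbb V$ is covered by split subspaces on each of which, in suitable coordinates, the eigenvalues are given by one and the same spanning reflective list.

For (I) take the spans of Jordan frames, for (II) the planes containing $e$, and for (IV) the sums of $\mathbb Re$ and a section.

Consider (III). By Euler's identity, the gradient of $h$ along the unit sphere has squared norm $q^2(1-h^2)$. So $|h|\le1$ on the sphere, and by analyticity $|h|<1$ on a dense open subset. There the function $q^{-1}\arccos h$ has unit gradient, so its gradient lines are arcs of great circles. On the plane $\Pi$ of such an arc, $h=\varrho^q\cos q\varphi$ in suitable polar coordinates. By compactness, planes with this property cover $\mathbb V'$. By (14), the subspaces $\mathbb Re\oplus\Pi$ are as required.

The covering property shows that $p$ is hyperbolic and complete. Given $y,z\in\mathbb V$, choose one of the covering subspaces containing $y$, with weights $\ell_i$, and give it an inner product for which they are reflective. The set of its points $x$ with $\lambda(x)=\lambda(z)$ is finite, nonempty, and invariant under every $R_{\ell_i-\ell_j}$. Choose $x$ in this set so as to maximize $\langle x,y\rangle$. Comparing $x$ with its reflections gives

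$$\langle\ell_i-\ell_j,x\rangle\,\langle\ell_i-\ell_j,y\rangle\ge0\quad\text{for all }i,j.$$

So a single permutation sorts the eigenvalues of both $x$ and $y$, and (13) holds. ∎

*Remark 18.* Let $P_0,\dots,P_m$ be symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. The quartics of Ferus, Karcher, and Münzner [5] give, after rescaling, the following member of family (III):

$$p(te+v)=(t^2-\|v\|^2)^2-\sum_{i=0}^m\langle P_iv,v\rangle^2 .$$

For infinitely many such systems the generic isospectral sets are inhomogeneous [5]. In those cases the commutation principle holds although no group of linear automorphisms is transitive on these sets.

The principle is also strictly weaker than the isometric property. On real symmetric matrices of order at least $5$, let $p$ be the product of the averages of all pairs of matrix eigenvalues. This polynomial is isoparametric. It is not isometric, since it has too many distinct weights to satisfy Lemma 17.

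### 4.3. Distances and dual cones.

We end by extending the distance formula of [19, Proposition 10]. The inner product is again arbitrary.

PROPOSITION 19. *Let $p$ be a complete hyperbolic polynomial for which the commutation principle holds, and let $\Omega$ be a nonempty closed spectral set. Then*

$$\operatorname{dist}[a,\Omega]=\operatorname{dist}[y,\Omega\cap D]\quad\text{for all }y\in D\text{ and }a\in M_y.\tag{15}$$

*Moreover, $K^*$ is the hyperbolicity cone of an isoparametric polynomial.*

*Proof.* Each $\tau_x$ maps $\Omega\cap D$ isometrically into $\Omega$, which gives "$\le$" in (15). Let $b$ be a point of $\Omega$ nearest to $a$. By Theorem 9, the vectors $b$ and $b-a$ lie in a common section. So $a=\tau_xy'$ and $b=\tau_xz$, with $y'\in Wy$ and $z\in\Omega\cap D$. Since $\Omega\cap D$ is $W$-invariant, (15) follows.

A vector $a$ lies in $K^*$ if and only if $\operatorname{dist}[-a,K]=\|a\|$. By (15), this holds if and only if $y$ lies in the dual, within $D$, of $K\cap D$. The cone $K\cap D$ is polyhedral, pointed, and $W$-invariant, and it spans $D$.

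By (6), the vector $e'=Ae=\sum_i\ell_i$ lies in $\mathbb V_0$. It is strictly positive on the nonzero points of $K\cap D$. Normalize the generators of the extreme rays of $K\cap D$ by $\langle\cdot,e'\rangle=1$. They then form a list of weights in the sense of Definition 8, with $e'$ in place of $e$. The associated polynomial has hyperbolicity cone $K^*$. ∎
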